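\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\bar y}
\newcommand{\bt}{\bar t}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{The ellipsoid method with a constant rate\\ of volume reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an ellipsoid method for linear inequalities in which every iteration changes one weight in the Burrell--Todd representation and multiplies the volume of the containing ellipsoid by at most $\exp(-1/580)$, whatever the dimension $n$. This improves on Todd's factor $\exp(-1/(8n))$. The method finds a feasible point or a Farkas certificate in a number of iterations linear in $n$ and in the logarithm of a condition number. A variant solves degenerate systems exactly, and improves the known bound on the number of separation calls for this task by a factor of $n$.
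\end{abstract}

\section{Introduction}

The ellipsoid method of Yudin and Nemirovski \cite{yn} and Shor \cite{shor}, with which Khachiyan \cite{kha} showed linear programming to be polynomially solvable, has very simple iterations. A matrix is modified by a term of rank one, a center is moved along a line, and the resulting ellipsoid is dilated. In return, the logarithm of the volume is only guaranteed to fall by about $1/(2n)$ in dimension $n$, so that each digit of accuracy costs of the order of $n^2$ iterations. The variants with deep and parallel cuts \cite{bgt,lt93} have guarantees of the same order.

Methods that achieve a constant factor work instead with a polytope, and recompute a center of it after each cut. Examples are the method of inscribed ellipsoids \cite{tke} and Vaidya's volumetric method \cite{vai}. They need of the order of $n$ cuts per digit, which is optimal \cite{ny}. The cost of recentering was reduced by Lee, Sidford, and Wong \cite{lsw}, and then to $O(n^2)$ operations per iteration by Jiang, Lee, Song, and Wong \cite{jlsw}. Obozov and Gasnikov \cite{og} recently obtained this cost deterministically. The last two methods rely on fast matrix multiplication.

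We are concerned with a system of $m$ linear inequalities. Burrell and Todd \cite{bt} represented the ellipsoids for this problem by a weight and a lower bound for each inequality. Lamperski, Freund, and Todd \cite{lft} used this representation in an \emph{oblivious} algorithm, which finds a solution in $O(mn)$ iterations or a certificate of infeasibility in $O(m^2)$ iterations, up to logarithms of condition numbers. Approximate certificates can also be extracted from the usual $O(n^2)$ iterations per digit; see Nemirovski, Onn, and Rothblum \cite{nor} and Dadush, V\'egh, and Zambelli \cite{dvz}.

The work closest to ours is that of Todd \cite{redux}, who treats the method as coordinate descent in the weights and lets them go down as well as up. His Theorem 3 shows that decreasing the weight of a suitably well-satisfied constraint either settles the problem, or drops the constraint without increasing the volume, or multiplies the volume by at most $\exp(-1/(8n))$. He obtains no bound for infeasible systems when such steps are used. From his experiments he concludes that methods changing one weight and one lower bound at a time reduce the volume too slowly in high dimensions.

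Here we show that increase and decrease steps can be arranged so that \emph{every} iteration multiplies the volume by at most $\exp(-1/580)$ (Theorem \ref{th:vol}). An iteration still has the classical form and costs $O(mn)$ operations, with no recentering. If the variables are bounded by $R$, and $\tau \le R$ is a margin of feasibility or infeasibility, we obtain a solution or a Farkas certificate within $580\,n\ln(14R/\tau)$ iterations (Theorem \ref{th:iter}). This order is familiar from the volumetric methods; what is new is that an ellipsoid method attains it. The same iterations supply lower bounds with which each step of the ordinary Burrell--Todd method halves the volume (Theorem \ref{th:half}). Finally, we dispense with $R$ and $\tau$ and solve any system exactly with $O(n\ln(2n/\delta))$ calls to a separation oracle (Theorem \ref{th:exact}). Here $\delta$ is the condition measure of \cite{dvz}, where the bound is $O(n^2\ln(n/\delta))$.

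The main idea is to compute with lower bounds that need not be valid. Decrease steps keep an associated dual vector nonnegative, and this vector proves that a dilation of the ellipsoid contains the feasible region. Several ingredients have precedents. Measuring progress by a determinant, and giving each new cut a small constant leverage, come from \cite{vai}. Revising a weight only when it is out of date goes back to Karmarkar \cite{kar}, and \cite{og} pays for such revisions with a penalty term, as we do. The relation we maintain between the weights and the dual vector is a one-sided form of the one defining $\ell_1$ Lewis weights (see \cite{cp}). Liao and Todd \cite{lt96} sought faster progress in another way, by changing all the weights at once.

Section \ref{sec:rep} obtains containing ellipsoids from provisional bounds. The algorithm is described in Section \ref{sec:steps} and analyzed in Section \ref{sec:pot}. Section \ref{sec:valid} returns to valid lower bounds, and Section \ref{sec:exact} treats degenerate systems. We use exact real arithmetic, including square roots.

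\section{Provisional lower bounds and containing ellipsoids}\label{sec:rep}

Let
\[
P := \{y \in \R^n : A^Ty \le u\},
\]
where $A$ has columns $a_1,\dots,a_m$. Until Section \ref{sec:exact} we assume that $\|a_j\|=1$ for all $j$, and that the system includes the $2n$ bounds $\pm y_i \le R$, with $R>0$. A \emph{certificate of infeasibility} is a vector $x \ge 0$ with $Ax=0$ and $u^Tx<0$. A lower bound $l_j$ on $a_j^Ty$ is \emph{certified} by $\lambda \ge 0$ if $A\lambda=-a_j$ and $l_j \le -u^T\lambda$.

Our notation is mostly that of \cite{redux}. Take $d \ge 0$ and \emph{any} $l \in \R^m$, let $D:=\Diag(d)$, and suppose that $M:=ADA^T$ is positive definite. Set
\[
B:=M^{-1},\quad r:=\frac{u+l}2,\quad v:=\frac{u-l}2,\quad \by:=BADr,\quad \bt:=A^T\by-r .
\]
Then $AD\bt=0$, and so
\begin{equation}\label{eq:quad}
(A^Ty-l)^TD(A^Ty-u)=\|y-\by\|_M^2-f,\qquad f:=v^TDv-\bt^{\,T}D\bt,
\end{equation}
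where $\|z\|_M^2:=z^TMz$. The set on which this quadratic is nonpositive is denoted by $E(d,l)$. It depends only on the $l_j$ with $j$ in the support $S:=\{j:d_j>0\}$, and it contains $P$ if these bounds are certified. We do not assume that they are, and call them \emph{provisional}.

We also need the slacks at the center and a dual vector:
\[
s:=u-A^T\by=v-\bt,\qquad x:=D\bt,\qquad G:=u^Tx=s^Tx,\qquad \omega:=\|D^{1/2}s\|.
\]
Thus $Ax=0$, and substituting $v=s+\bt$ in (\ref{eq:quad}) gives
\begin{equation}\label{eq:f}
f=2G+\omega^2 .
\end{equation}
Lastly, let $\gamma_j:=(a_j^TBa_j)^{1/2}$. We do not rescale $d$ to make $f=1$, so $\gamma_j$ is a semi-width of $\{y:\|y-\by\|_M\le1\}$ rather than of $E(d,l)$. The leverages $d_j\gamma_j^2$ are the diagonal entries of an orthogonal projection of rank $n$, so they lie in $[0,1]$ and sum to $n$.

\begin{definition}
Let $\theta:=0.48$. The pair $(d,l)$ is \emph{admissible} if $M$ is positive definite and
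\[
d_jv_j^2\ge1,\qquad \bt_j\ge\theta v_j,\qquad v_j\ge4\gamma_j\qquad\text{for all } j\in S .
\]
\end{definition}

For an admissible pair,
\begin{equation}\label{eq:x}
x_j\ge\theta\sqrt{d_j}\qquad\text{and}\qquad x_j\ge d_j\gamma_j\qquad\text{for all } j .
\end{equation}
In particular $x\ge0$, so $x$ is a certificate of infeasibility if $G<0$. Also, for $j \in S$ the vector $x/x_j-e_j$, where $e_j$ is the $j$th coordinate vector, certifies the lower bound $u_j-G/x_j$. Neither fact depends on the validity of $l$.

\begin{proposition}\label{pr:cont}
Let $(d,l)$ be admissible with $G\ge0$, and let $\rho\ge1.05f+0.24$. Then the ellipsoid $\{y:\|y-\by\|_M\le\rho\}$ contains $P$. If $G>0$, it equals $E(d,l')$, where $l'_j\le u_j-G/x_j$ is a certified lower bound for each $j\in S$.
\end{proposition}

\begin{proof}
By (\ref{eq:f}),
\[
\omega+\frac G\theta=\frac f{2\theta}+\omega-\frac{\omega^2}{2\theta}\le\frac f{2\theta}+\frac\theta2\le\rho .
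\]
Let $y\in P$ and $s':=u-A^Ty\ge0$. Since $x^Ts'=G$, (\ref{eq:x}) gives $\|D^{1/2}s'\|\le\sum_j\sqrt{d_j}\,s'_j\le G/\theta$. Hence
\[
\|y-\by\|_M=\|D^{1/2}(s-s')\|\le\omega+G/\theta\le\rho .
\]

If $G>0$, let $K:=(\rho^2-\omega^2)/(2G)$, so that $K\ge\omega/\theta+G/(2\theta^2)$, and let $l':=u-2(s+K\bt)$. Then $A^T\by-(u+l')/2=K\bt$. As $AD\bt=0$, the center of $E(d,l')$ is $\by$. By (\ref{eq:f}), its value of $f$ is $2KG+\omega^2=\rho^2$. Finally, for $j\in S$ we have $\xi_j:=\sqrt{d_j}\,\bt_j\ge\theta$, and so
\[
(u_j-l'_j)x_j=2\xi_j\bigl(\sqrt{d_j}\,s_j+K\xi_j\bigr)\ge2\theta(K\theta-\omega)\ge G. \qedhere
\]
\end{proof}

\section{Increase and decrease steps}\label{sec:steps}

Each of our steps changes $d_j$ and $l_j$ for a single index $j$. We describe the change in $l_j=u_j-2v_j$ through $v_j$, and mark new quantities with a plus sign.

\subsection{The two updates}

By \emph{adding a slab} of half-width $w\ge0$ and weight $\epsilon>0$ to constraint $j$ we mean setting
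\begin{equation}\label{eq:slab}
d_j^+:=d_j+\epsilon,\qquad v_j^+:=\frac{d_jv_j+\epsilon w}{d_j+\epsilon}.
\end{equation}
This adds $\epsilon[(a_j^Ty-u_j+w)^2-w^2]$ to the quadratic (\ref{eq:quad}). Let $\kappa:=\epsilon\gamma_j^2$. Then $\det M_+=(1+\kappa)\det M$, no $\gamma_i$ increases, and minimizing the new quadratic gives the usual formulae (compare Proposition 2 of \cite{redux})
\begin{equation}\label{eq:update}
\by_+=\by-\frac{\epsilon(w-s_j)}{1+\kappa}Ba_j,\qquad
f_+=f+\epsilon w^2-\frac{\epsilon(w-s_j)^2}{1+\kappa}.
\end{equation}

An \emph{increase step} is applied to a constraint with $s_j\le0$, and adds the slab with
\[
w:=12\gamma_j+|s_j|,\qquad \epsilon:=1/w^2 .
\]
Our containing ellipsoids will have $\rho\ge2n$, so for large $n$ this slab is typically much narrower than the ellipsoid alone could justify. That is why it can be given a substantial weight. With $\mu:=|s_j|/w\in[0,1)$ we have $\gamma_j/w=(1-\mu)/12$. Hence (\ref{eq:update}) and $|a_i^TBa_j|\le\gamma_i\gamma_j$ yield
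\begin{equation}\label{eq:inc}
\kappa=\frac{(1-\mu)^2}{144},\qquad
f_+-f\le\frac{\kappa-2\mu}{1+\kappa},\qquad
|s_i^+-s_i|\le\frac{1-\mu^2}{12}\,\gamma_i\le\frac{\gamma_i}{12}
\end{equation}
for all $i$.

A \emph{decrease step} on $j\in S$ sets
\[
d_j^+:=d_j/2,\qquad v_j^+:=v_j+\bt_j .
\]
Then $d_j^+(v_j^+-s_j)=d_j\bt_j$, so the old center still minimizes the quadratic. Thus $\by$, $s$, $x$, and $G$ are unchanged, while $\bt_j$ doubles. No $\gamma_i$ decreases, and by (\ref{eq:f}),
\begin{equation}\label{eq:dec}
f_+=f-d_js_j^2/2,\qquad \det M_+=(1-d_j\gamma_j^2/2)\det M .
\end{equation}

\subsection{The algorithm}

Call $j\in S$ \emph{balanced} if
\[
6\gamma_j\le v_j\le2\bt_j .
\]
This says that the $j$th slab is not too narrow, and that the center has not moved more than a quarter of the way across it.

\begin{algorithm}\label{alg}
Start with $d_j=1/(72R^2)$ and $v_j=72R$ for the $2n$ bounds, and $d_j=0$ for the other constraints. Repeat the following.
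\begin{itemize}
\item[(a)] If $A^T\by\le u$, stop and return $\by$. If $G<0$, stop and return $x$.
\item[(b)] If some $j\in S$ is not balanced, take a decrease step on any such $j$. Otherwise take an increase step on a most violated constraint.
\end{itemize}
\end{algorithm}

An iteration is one execution of (b). After computing $Ba_j$ and $A^TBa_j$ we can update $B$, $\by$, $s$, and all the $\gamma_i$, so an iteration takes $O(mn)$ operations. At the start,
\begin{equation}\label{eq:init}
\by=0,\quad M=\frac{I}{36R^2},\quad \gamma_j=6R,\quad \bt_j=71R\ \ (j\in S),\quad f=\frac{143n}{36}<4n .
\end{equation}

Lemmas \ref{lm:adm} and \ref{lm:pot} below make no use of the tests in (a), and of the index of an increase step they require only that $s_j\le0$. We shall need this in Section \ref{sec:exact}.

\begin{lemma}\label{lm:adm}
Every pair generated by the algorithm is admissible.
\end{lemma}

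\begin{proof}
Both steps keep $M$ positive definite. We show inductively that the initial pair, and every pair produced by an increase step, satisfies
\begin{equation}\label{eq:fresh}
d_iv_i^2\ge1,\qquad \bt_i\ge\theta v_i,\qquad v_i\ge6\gamma_i\qquad(i\in S),
\end{equation}
and that the decrease steps following such a pair preserve admissibility. For the initial pair, (\ref{eq:fresh}) follows from (\ref{eq:init}).

An increase step starts from an admissible pair with all indices balanced. The third inequality of (\ref{eq:fresh}) holds afterwards because $w\ge12\gamma_j$ and no $\gamma_i$ increases. The first holds because
\[
d_j^+v_j^+=d_jv_j+\epsilon w\ge\sqrt{d_j}+\sqrt\epsilon\ge\sqrt{d_j^+}.
\]
By (\ref{eq:inc}), $v_i-s_i^+\ge v_i/2-v_i/72\ge\theta v_i$ for each $i$ in the old support, and $w-s_j^+\ge w-\gamma_j/12\ge\theta w$. Since $\bt^+=v^+-s^+$, the second inequality follows directly for $i\ne j$, and by averaging as in (\ref{eq:slab}) for $i=j$.

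Now consider consecutive decrease steps starting from a pair that satisfies (\ref{eq:fresh}), whose quantities we mark with a superscript $0$. Suppose that so far no index has been chosen twice. Then $M\succeq M^0/2$, so $\gamma_i\le\sqrt2\,\gamma_i^0$ for all $i$. An index not yet chosen has its original $d_i$, $v_i$, and $\bt_i$, and $v_i\ge6\gamma_i/\sqrt2\ge4\gamma_i$. For an index already chosen,
\[
v_i=v_i^0+\bt_i^{\,0}\ge1.48\,v_i^0\ge\sqrt2\,v_i^0 ,
\]
so that $d_iv_i^2\ge1$ and $v_i\ge6\gamma_i$. Moreover $v_i\le4\bt_i^{\,0}=2\bt_i$, since $\theta\ge1/3$. Thus the current pair is admissible and every index already chosen is balanced. A further decrease step must therefore use a new index, and the induction continues.
\end{proof}

\section{A potential function}\label{sec:pot}

Todd \cite{redux} bounds twice the logarithm of the volume of $E(d,l)$ by $nf-\ln\det M$, up to a constant. We replace the coefficient $n$ by $1/2$ and add a penalty for narrow slabs, which will pay for widening them. With $[z]_+:=\max\{z,0\}$, define
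\[
\chi:=\sum_{i\in S}\gamma_i\,[12d_i\gamma_i-d_iv_i]_+,\qquad
\Phi:=\frac f2+\chi-\ln\det M .
\]
By (\ref{eq:init}), $\chi=0$ at the start, and the initial potential satisfies
\begin{equation}\label{eq:phi0}
\Phi_0<2n+2n\ln(6R).
\end{equation}

\subsection{Reduction of both potential and volume}

\begin{lemma}\label{lm:pot}
In Algorithm \ref{alg}, an increase step reduces $\Phi$ by at least $\frac1{290}+\frac{143}{145}\mu$, and a decrease step reduces it by at least $\frac1{150}$.
\end{lemma}

\begin{proof}
In both cases we follow the change in $\chi$ in two stages. First $d_j$ and $v_j$ change with the $\gamma_i$ held fixed, and then the $\gamma_i$ change.

Consider an increase step. The first stage adds $\epsilon(12\gamma_j-w)\le0$ to the expression in the $j$th bracket. In the second no $\gamma_i$ increases, and each term of $\chi$ is nondecreasing in $\gamma_i$. So $\chi_+\le\chi$. From (\ref{eq:inc}) and $\ln(1+\kappa)\ge\kappa/(1+\kappa)$,
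\[
\Phi-\Phi_+\ge\frac{\kappa/2+\mu}{1+\kappa}
\ge\frac{144}{145}\left(\frac{1-2\mu}{288}+\mu\right)=\frac1{290}+\frac{143}{145}\mu .
\]

Next consider a decrease step, and let $h:=d_j\gamma_j^2\le1$. The first stage changes $\chi$ by
\[
\Delta:=d_j\gamma_j\bigl([6\gamma_j-v_j^+/2]_+-[12\gamma_j-v_j]_+\bigr).
\]
For the second, Lemma \ref{lm:adm} gives $v_i^+\ge4\gamma_i^+\ge2(\gamma_i^++\gamma_i)$ for $i\in S$. Hence the $i$th term of $\chi$ grows by at most
\[
d_i^+(\gamma_i^+-\gamma_i)\,[12(\gamma_i^++\gamma_i)-v_i^+]_+\le10\,d_i^+\bigl((\gamma_i^+)^2-\gamma_i^2\bigr).
\]
Now $\sum_id_i^+(\gamma_i^+)^2=n$ and $\sum_id_i^+\gamma_i^2=n-h/2$, so the total growth is at most $5h$. With (\ref{eq:dec}), we obtain
\begin{equation}\label{eq:change}
\Phi_+-\Phi\le-\frac{d_js_j^2}4+\Delta+5h-\ln\left(1-\frac h2\right).
\end{equation}
There are two cases, according to the reason that $j$ is not balanced.

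Suppose that $v_j<6\gamma_j$. Then $h>d_jv_j^2/36\ge1/36$. Since $v_j^+=2v_j-s_j$, we have $[6\gamma_j-v_j^+/2]_+\le6\gamma_j-v_j+|s_j|/2$, and therefore
\[
\Delta\le-6h+\frac{d_j\gamma_j|s_j|}2\le-6h+\frac h4+\frac{d_js_j^2}4 .
\]
So the right-hand side of (\ref{eq:change}) is at most $-3h/4-\ln(1-h/2)$. This function is convex in $h$. At $h=1/36$ it is at most $-1/48+1/71<-1/150$, and at $h=1$ it is $\ln2-3/4<-1/150$.

Suppose instead that $\nu:=v_j/\gamma_j\ge6$. Then $v_j>2\bt_j$, so $s_j>v_j/2$ and $d_js_j^2/4\ge h\nu^2/16$. Using $v_j^+\ge1.48\,v_j$ and $-\ln(1-h/2)\le h\ln2\le0.7h$, we see that the last three terms of (\ref{eq:change}) sum to at most
\[
h\bigl([6-0.74\nu]_+-(12-\nu)+5.7\bigr)=h\max\{\nu-6.3,\ 0.26\nu-0.3\}\le\frac{h\nu^2}{20}.
\]
The last inequality follows from $(\nu-10)^2\ge0$ and $\nu\ge6$. Hence $\Phi_+-\Phi\le-h\nu^2/80=-d_jv_j^2/80\le-1/80$.
\end{proof}

We now choose the dilation so that $\Phi$ measures volume. The \emph{containing ellipsoid} of an iterate is
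\begin{equation}\label{eq:E}
E:=\{y:\|y-\by\|_M\le\rho\},\qquad \rho:=2n\exp\left(\frac{f+2\chi}{4n}\right).
\end{equation}

\begin{theorem}\label{th:vol}
The first ellipsoid (\ref{eq:E}) of Algorithm \ref{alg} is a ball of radius less than $33nR$. Each of these ellipsoids contains $P$, and whenever $G>0$ it has the form $E(d,l')$ with certified lower bounds $l'$. Every iteration, whether an increase or a decrease step, changes a single weight $d_j$, moves the center by a multiple of $Ba_j$, and gives
\[
\vol(E_+)\le\exp\left(-\frac1{580}\right)\vol(E).
\]
\end{theorem}

\begin{proof}
By (\ref{eq:init}), the first radius is $6R\rho<12\exp(1)\,nR<33nR$. If $G<0$, then $P$ is empty. If $G\ge0$, then $f\ge0$. For $z\ge0$ we have $\exp(z)\ge\max\{1,2.7z\}\ge0.2+2.16z$, so $\rho\ge0.4n+1.08f$. Thus Proposition \ref{pr:cont} applies, by Lemma \ref{lm:adm}. The form of the iteration was established in Section \ref{sec:steps}. Finally, up to constants depending only on $n$, $2\ln\vol(E)$ equals $2n\ln\rho-\ln\det M$, and hence $\Phi$. Lemma \ref{lm:pot} completes the proof.
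\end{proof}

The first ball is larger than the ball of radius $\sqrt n\,R$ that is normally used. Some such reserve is needed for a statement about every iteration, since the smallest ellipsoid containing half of a ball has about $\exp(-1/(2n))$ times its volume. As we see next, the reserve does not put a factor of $n$ inside the logarithm in the iteration bound.

\subsection{The number of iterations}

Following \cite{lft,redux}, let $\tau(A,u):=|\min_y\max_i(a_i^Ty-u_i)|$. If $P$ is nonempty, this is the radius of the largest ball it contains. If $P$ is empty, every point violates some constraint by at least this amount.

\begin{theorem}\label{th:iter}
Suppose that $\tau:=\min\{\tau(A,u),R\}$ is positive. Then Algorithm \ref{alg} returns a point of $P$ or a certificate of infeasibility after at most
\[
580\,n\ln\frac{14R}\tau
\]
iterations.
\end{theorem}

\begin{proof}
The output is correct by Lemma \ref{lm:adm} and (\ref{eq:x}). Suppose that the algorithm does not stop after $k$ iterations, so that $G\ge0$. Let $X:=(\det M)^{1/(2n)}$. By (\ref{eq:f}),
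\begin{equation}\label{eq:lower}
\Phi\ge G-2n\ln X .
\end{equation}
The arithmetic-geometric mean and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:X}
nX\le\tr M^{1/2}=\sum_jd_j\,a_j^TM^{-1/2}a_j\le\sum_jd_j\gamma_j\le\min\Bigl\{\sum_jx_j,\ \sum_j\sqrt{d_j}\Bigr\},
\end{equation}
where the last step uses (\ref{eq:x}) and $d_j\gamma_j^2\le1$. With $\tau':=143\tau/145$, we claim that
\begin{equation}\label{eq:claim}
\tau'nX-2n\ln X\le\Phi_0+\frac{2n}{\sqrt{72}}-\frac k{290}.
\end{equation}

If $P$ is nonempty, some point has all its slacks at least $\tau$. Hence $G\ge\tau\sum_jx_j\ge\tau nX$, and (\ref{eq:claim}) follows from (\ref{eq:lower}) and Lemma \ref{lm:pot}.

If $P$ is empty, consider $\Phi+\tau'\sum_j\sqrt{d_j}$, which is initially at most $\Phi_0+2n/\sqrt{72}$. A decrease step lowers $\sum_j\sqrt{d_j}$. An increase step raises this sum by at most $\sqrt\epsilon$, and it has $\mu=|s_j|\sqrt\epsilon\ge\tau\sqrt\epsilon$. By Lemma \ref{lm:pot}, the modified potential falls by at least $1/290$ at each iteration. Now (\ref{eq:claim}) follows from (\ref{eq:lower}), (\ref{eq:X}), and $G\ge0$.

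The minimum over $X>0$ of the left-hand side of (\ref{eq:claim}) is $2n+2n\ln(\tau'/2)$. Using (\ref{eq:phi0}), we find
\[
k<580\,n\left(\ln\frac{12R}{\tau'}+\frac1{\sqrt{72}}\right)<580\,n\ln\frac{13.7R}\tau<580\,n\ln\frac{14R}\tau-1. \qedhere
\]
\end{proof}

Thus decrease steps are compatible with a guarantee for infeasible systems, and the bound does not involve $m$. In the feasible case any violated constraint may be used for an increase step, so a separation oracle suffices. For methods restricted to such an oracle, the order of the bound cannot be improved when $R/\tau$ is large \cite{ny}.

\section{Keeping all lower bounds valid}\label{sec:valid}

In Algorithm \ref{alg} only one provisional bound changes at a time, but the certified bounds $l'$ may all change. The algorithms of \cite{redux} are more restricted: they keep certified bounds throughout, and alter one weight and one bound per step. Such steps also achieve a constant factor if they take their bounds from our vector $x$. The reason is the known fact (see \cite{tomv}) that a slab of relative width a small multiple of $1/\sqrt n$ removes a constant fraction of the volume.

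Let $\hat E=E(\hat d,\hat l)$ be an ellipsoid with certified lower bounds. We put hats on its quantities, scale $\hat d$ so that $\hat f=1$, and let $\hat R:=(\det\hat B)^{1/(2n)}$ be the radius of a ball with the same volume.

\begin{theorem}\label{th:half}
Suppose that Algorithm \ref{alg} does not stop after
\[
k\ge580\,n\ln\frac{50\,n\sqrt m\,R}{\hat R}
\]
iterations, and let $j$ maximize $x_j\hat\gamma_j$. Add to constraint $j$ of $(\hat d,\hat l)$ the slab with $w=G/(2x_j)$ and $\epsilon=7/\hat\gamma_j^2$. This changes only $\hat d_j$ and $\hat l_j$, keeps the lower bounds certified, and gives $\vol(\hat E_+)\le\frac12\vol(\hat E)$.
\end{theorem}

\begin{proof}
By (\ref{eq:phi0}), (\ref{eq:lower}), Lemma \ref{lm:pot}, and $\exp(z-1)\ge z$,
\[
X\ge\frac1{6R}\exp\left(\frac G{2n}-1+\frac k{580n}\right)\ge\frac G{12nR}\cdot\frac{50\,n\sqrt m\,R}{\hat R}=\frac{2\sqrt m\,G}{\theta\hat R}.
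\]
Then (\ref{eq:x}) and the arithmetic-geometric mean inequality give
\[
x_j^2\hat\gamma_j^2\ge\frac{\theta^2}m\sum_id_i\hat\gamma_i^2=\frac{\theta^2}m\tr(M\hat B)\ge\frac{\theta^2n}mX^2\hat R^2\ge4nG^2 .
\]
So $\epsilon w^2\le7/(16n)$. By (\ref{eq:update}), $\hat f_+\le1+7/(16n)$, while $\det\hat M$ is multiplied by $8$. If $\hat f_+\le0$, the new volume is zero. Otherwise the square of the volume is multiplied by at most $\exp(7/16)/8<1/4$. The new $\hat l_j$ is a convex combination of the old one and $u_j-G/x_j$, and so is certified.
\end{proof}

Start from the ball of radius $\sqrt n\,R$ defined by the bounds, and advance Algorithm \ref{alg} only as far as each step requires. Unless the problem is solved first, at most $p$ steps of the restricted kind, each halving the volume, reduce it by the factor $2^{-p}$. They use at most $\lceil580\,n\ln(50\sqrt{mn})+403p\rceil$ iterations of Algorithm \ref{alg} in all. After a start-up cost, each halving therefore takes $O(mn)$ operations. Note that the constraint chosen need not be violated by the center of $\hat E$.

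\section{Systems on the boundary of feasibility}\label{sec:exact}

Theorem \ref{th:iter} needs bounds on the variables and a positive $\tau$. Bounds can be obtained by homogenizing, as in Freund and Vera \cite{fv}, but then an infeasible system becomes one with $\tau=0$, as Todd \cite{redux} points out. We now remove both requirements. The system is given by an oracle that, for any $y$, confirms that $y\in P$ or returns one of the inequalities violated by $y$.

Let $N:=n+1$ and $z=(y,\eta)\in\R^N$. Let $b_0:=(0,-1)$, and let $b_j$ be $(a_j,-u_j)$ scaled to unit length. We seek $z$ with $b_j^Tz\le0$ for all $j$ and $\eta>0$. Following \cite{dvz}, let $\delta\in(0,1]$ be the least nonzero distance from one of the $b_j$ to the span of a subset of them. Theorem 1.3(i) of \cite{dvz} finds a point of $P$ or a certificate of infeasibility, without knowledge of $\delta$, using $O(n^2\ln(n/\delta))$ oracle calls and $O(n^4\ln(n/\delta))$ arithmetic operations.

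As in \cite{dvz}, we identify implicit equations from thin directions, whose existence follows from the growth of a determinant. We save a factor of $n$ by keeping the ellipsoid when an equation is found. Progress is carried across reductions of dimension, in other settings, by Lobel, Paes Leme, and Vladu \cite{lpv} and by Jiang \cite{jiang}. We use the following standard property of $\delta$.

\begin{lemma}\label{lm:delta}
Let $C$ be the cone defined by some of the inequalities $b_i^Tz\le0$, including the $j$th. If $b_j^Tz>-\delta$ for all unit vectors $z\in C$, then $b_j^Tz=0$ on $C$.
\end{lemma}

\begin{proof}
Let $V$ be the span of the $b_i$ defining $C$. Then $C=(C\cap V)+V^\perp$, and $C\cap V$ is pointed. If the conclusion fails, some unit vector $z$ on an extreme ray of $C\cap V$ has $b_j^Tz<0$. The $b_i$ that are tight at $z$ span $V\cap z^\perp$. The distance from $b_j$ to this subspace is $|b_j^Tz|$, so $b_j^Tz\le-\delta$.
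\end{proof}

A \emph{run} with estimate $\hat\delta\in(0,1]$ maintains a subspace $L$, initially $\R^N$, and a working system, initially $\pm z_i\le1$. We initialize Algorithm \ref{alg} for this system and omit its stopping tests. We take decrease steps while some index is not balanced. Whenever all are balanced, with center $\bar z$, we do the following.
\begin{itemize}
\item[(i)] Let $z'=(y',\eta')$ be the orthogonal projection of $\bar z$ onto $L$. If $\eta'\le0$, set $j:=0$. Otherwise call the oracle at $y'/\eta'$. Stop with success if this point is in $P$, and if not let $j$ index the inequality returned.
\item[(ii)] Let $b'$ be the projection of $b_j$ onto $L$. If $b'=0$, stop with failure. Otherwise set $a:=b'/\|b'\|$, and note that $a^T\bar z=b_j^Tz'/\|b'\|\ge0$.
\item[(iii)] If $(2f+1)(a^TBa)^{1/2}<\hat\delta$, replace $L$ by $L\cap b_j^\perp$. Otherwise append $a^Tz\le0$ to the working system and take an increase step on it.
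\end{itemize}

\begin{theorem}\label{th:exact}
A run stops after $O(N\ln(N/\hat\delta))$ steps and oracle calls. If $\hat\delta\le\delta$ and the run fails, then the inequalities returned during it have no solution. Consequently, for any system and without knowledge of $\delta$, a point of $P$ or a certificate of infeasibility can be found with $O(n\ln(2n/\delta))$ oracle calls and a number of arithmetic operations polynomial in $n$ and $\ln(1/\delta)$.
\end{theorem}

\begin{proof}
Lemmas \ref{lm:adm} and \ref{lm:pot} apply to the working system, since a constraint not yet appended can be regarded as having weight zero. This system is satisfied by $z=0$, so $G\ge0$ and $f\ge0$ throughout.

During the first $k$ increase and decrease steps we have $f\le4N+k$, by (\ref{eq:inc}), (\ref{eq:dec}), and (\ref{eq:init}). By the test in (iii), each increase step among them has
\[
\epsilon\le\frac1{144\,a^TBa}\le\frac{(2f+1)^2}{144\,\hat\delta^2}\le\frac{(N+k)^2}{\hat\delta^2}.
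\]
Hence $\tr M\le(N+k)^3/\hat\delta^2$ after these steps. Since $\Phi\ge-N\ln\tr M$ and $\Phi_0<6N$, Lemma \ref{lm:pot} gives
\[
k\le290\,N\left(6+\ln\frac{(N+k)^3}{\hat\delta^2}\right),
\]
and so $k=O(N\ln(N/\hat\delta))$. Every pass through (i)--(iii) makes at most one call, and either stops, takes an increase step, or lowers the dimension of $L$. This proves the first assertion.

Now let $\hat\delta\le\delta$, and let $C$ be the cone defined by $b_0$ and the $b_j$ returned during the run. We show inductively that $C\subseteq L$ and that the appended inequalities hold on $C$. If $C\subseteq L$ in (ii), then $b_j^Tz=\|b'\|\,a^Tz$ on $C$, so $a^Tz\le0$ there. Suppose that $L$ is reduced in (iii). A unit vector $z\in C$ satisfies the working system, so Proposition \ref{pr:cont} with $\rho=2f+1$, together with $\|b'\|\le1$, gives
\[
b_j^Tz\ge a^Tz\ge a^T\bar z-(2f+1)(a^TBa)^{1/2}>-\delta .
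\]
By Lemma \ref{lm:delta}, $C$ lies in the new subspace. This completes the induction. Failure can occur only with $j=0$, because $b_j^Tz'>0$ for an inequality returned by the oracle. Then $\eta=0$ on $L$, and so on $C$. Thus the returned inequalities have no solution.

Finally, make runs with $\hat\delta=N^{-1},N^{-2},N^{-4},\dots$. After each failure, apply Theorem 1.3(i) of \cite{dvz} to the inequalities returned in that run. These are stored, so no further oracle calls are needed, and their condition measure is at least $\delta$. If they are infeasible, we obtain a certificate, which is also one for the whole system. The process ends no later than the first run with $\hat\delta\le\delta$, and this run has $\hat\delta\ge\min\{1/N,\delta^2\}$. The bounds for successive runs grow geometrically, so they sum to $O(N\ln(N/\delta))$.
\end{proof}

We close with a word on the constants, which were chosen to keep the proofs short. The factor in Theorem \ref{th:vol} is smaller than $\exp(-1/(8n))$ for $n\ge73$, and smaller than the classical $\exp(-1/(2(n+1)))$ for $n\ge290$. We have made no computational tests and have not analyzed rounding errors. Whether the method is useful in practice, perhaps with longer steps, remains open.

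\end{document}
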